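# Near-Optimal Gradient-Free Optimization with Many Nonconvex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods optimize functions that can be evaluated but not differentiated. They become expensive when there are many black-box constraints, because one finite-difference Jacobian of $m$ constraints in dimension $d$ costs $md$ evaluations. Shi, Gao and Gu proposed to sample the constraints and stated a bound of $O(\kappa^6\epsilon^{-4})$ iterations, where $\kappa$ is the condition number of a minimax reformulation. We give a ZO method that, under a uniform constraint qualification, finds an exactly feasible $\epsilon$-KKT point of a smooth nonconvex problem with
$$\tilde O\big(m\,\epsilon^{-5/3}+d\,\epsilon^{-3}\big)$$
evaluations of individual losses and constraints. The bound contains no $\kappa$, and $m$ and $d$ enter additively. The main tool is an exponential penalty damped on all dyadic time scales, which makes the decrease of a potential pay for the variance caused by changing multipliers. We also prove that, in high dimension and with sufficiently many losses, both terms are optimal up to logarithmic factors among all randomized algorithms.

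## 1. Introduction

Learning problems with ranking or fairness requirements often have a very large number of constraints. When the losses and constraints are nonconvex black boxes, the natural cost of an algorithm is the number of individual function values it requests.

Shi et al. (2022) studied this *heavily constrained* setting. Their method, DSZOG, samples both losses and constraints in a nonconvex–strongly-concave minimax surrogate. Their Theorem 5.14 and Remark 5.15 state that $O(\kappa^6\epsilon^{-4})$ iterations give an $\epsilon$-stationary point of the surrogate, and through it an approximate KKT point. The dependence on $m$ and $d$ is left inside $\kappa$ and two variance parameters.

A better general minimax solver cannot remove $\kappa$. Zero-respecting first-order methods need $\Omega(\kappa\epsilon^{-4})$ samples under bounded variance, and $\Omega(\kappa^{3/2}\epsilon^{-3})$ at high accuracy under averaged smoothness (S. Zhang et al., 2026). Methods designed for constrained problems avoid the surrogate, but the fastest ones use all constraint gradients in each iteration. To our knowledge, the best bound independent of the number of losses is $O(md\epsilon^{-2}+d\epsilon^{-3})$, obtained by applying finite differences to such a method. Table 1 gives a comparison.

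**Table 1.** Cost of an approximate KKT point, in single-function evaluations unless stated otherwise. Regularity conditions and KKT measures differ between the earlier papers. FD denotes a finite-difference implementation of a first-order method.

| Method | Reference | Cost |
|---|---|---|
| DSZOG | Shi et al. (2022) | $O(\kappa^6\epsilon^{-4})$ iterations |
| ZO augmented Lagrangian | Li et al. (2021) | $\tilde O((m+n)d\epsilon^{-4})$ |
| ZO proximal point, noisy constraints | Nguyen & Balasubramanian (2022) | $O(md\epsilon^{-3})$ |
| Linearized augmented Lagrangian, FD | Liu et al. (2026) | $O(md\epsilon^{-2}+d\epsilon^{-3})$ |
| Damped exponential penalty | Theorem 5.9 | $\tilde O(m\epsilon^{-5/3}+d\epsilon^{-3})$ |
| Any algorithm, large $d$ and $n$ | Theorem 5.12 | $\tilde\Omega(m\epsilon^{-5/3}+d\epsilon^{-3})$ |

**Contributions.**

1. We introduce a damped penalty whose multipliers have small quadratic variation on every time scale. As a result, $\tilde O(\epsilon^{-3})$ finite-difference gradients of individual functions suffice, with only logarithmic dependence on $m$.
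2. We show that $\tilde O(\min\{\epsilon^{-5/3},d^{1/4}\epsilon^{-3/2}\})$ evaluations per constraint suffice to decide which constraints to sample. This is fewer than the $\epsilon^{-2}$ iterations of gradient descent.
3. We prove a matching lower bound, which determines the high-dimensional query complexity up to logarithmic factors.

## 2. Related Works

### 2.1. Zeroth-Order and Constrained Methods

Li et al. (2021), Nguyen & Balasubramanian (2022) and Jin et al. (2025) treat black-box functional constraints and evaluate all of them in each step. Shi et al. (2025) obtain an $\epsilon^{-3}$ rate for constrained problems with a stochastic ZO objective. Sampling constraints according to adaptive weights was used for convex problems by Clarkson et al. (2012) and Cotter et al. (2016). For nonconvex problems, Chen et al. (2025) sample constraints and use $\tilde O(m\epsilon^{-5})$ first-order iterations. They, and Curtis et al. (2026), allow noisy constraint values, which is a harder oracle than the one studied here.

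### 2.2. Variance Reduction and Sampling

Several of our ingredients are known. The exponential penalty is classical (see Tseng & Bertsekas, 1993). Recursive gradient estimators come from SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Nested and tree-shaped versions appear in Zhou et al. (2018) and Arora et al. (2023). Carmon et al. (2019) control variance through the change in the dual weights. Carmon et al. (2024) maintain approximate softmax weights by sketching, and use rejection sampling to make the iterates independent of the sketch. We borrow that device and build the sketch from function values. The multiscale damping is, to our knowledge, new.

### 2.3. Lower Bounds

Our hard instances use randomly hidden chains, as in Carmon et al. (2020) and Arjevani et al. (2023). Carmon et al. (2021) hide each link of a convex chain among many functions. H. Zhang et al. (2026) and Xia & Yuan (2026) prove ZO lower bounds in which dimension and accuracy multiply. Their stochastic classes do not require smooth individual losses, so their theorems do not apply directly here. Our second instance, like that of Xia & Yuan, couples a chain to a separate high-dimensional estimation task.

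## 3. Preliminaries

### 3.1. Problem Setting

We study
$$\min_{w\in\mathbb R^d}\ f_0(w):=\frac1n\sum_{i=1}^n\ell_i(w)\qquad\text{s.t.}\quad f_j(w)\le0,\quad j=1,\dots,m. \tag{1}$$
A *query* returns one exact value $\ell_i(w)$ or $f_j(w)$. No function is assumed convex. We list the $n+m$ losses and constraints together as components $h_i$. Sums over $i$ run over all components, and sums over $j$ run over constraints. The norm $\|\cdot\|$ is Euclidean.

### 3.2. A Damped Exponential Penalty

For a margin $\eta$ and a temperature $\tau$, give constraint $j$ the weight
$$y_j(w)=\frac1m\exp\Big(\frac{f_j(w)+\eta}{\tau}\Big),$$
and give each loss the constant weight $1/n$. For iterates $w_t$, put $y^t=y(w_t)$, $S_t=\sum_jy_j^t$ and $M_t=\sum_iy_i^t=1+S_t$.

For positive numbers let $D(a,b)=(a-b)^2/(a+b)$, and for weight vectors let $D(y,y')=\sum_jD(y_j,y'_j)$. Fix a depth $H$, and let $c=1/(6H)$ and $t_k=2^k\lfloor t/2^k\rfloor$. At time $t$ we descend on the potential
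$$\Psi_t(w)=f_0(w)+\tau\sum_jy_j(w)+c\tau\sum_{k=0}^{H-1}D\big(y(w),y^{t_k}\big). \tag{2}$$
Whenever an anchor $y^{t_k}$ is reset, the potential drops by the corresponding damping term. These drops will pay for the variance of the gradient estimator.

Let $\psi(a,b)=a\,\partial_aD(a,b)=a-4ab^2/(a+b)^2$. Then
$$\psi(a,a)=0,\qquad -3a\le\psi(a,b)\le a,\qquad |\partial_a\psi|=\Big|1-\frac{4b^2(b-a)}{(a+b)^3}\Big|\le3 .$$
We have $\nabla\Psi_t(w)=\sum_i\alpha_i^t(w)\nabla h_i(w)$, where $\alpha^t_i(w)=y_i(w)+c\sum_k\psi(y_i(w),y_i^{t_k})$. The bounds on $\psi$ give
$$\tfrac12y_i(w)\le\alpha_i^t(w)\le\tfrac76y_i(w),\qquad|\alpha_i^t(w)-\alpha_i^t(w')|\le\tfrac32|y_i(w)-y_i(w')|. \tag{3}$$
Write $\alpha^t=\alpha^t(w_t)$. Then
$$\Gamma_t:=\nabla\Psi_t(w_t)=\nabla f_0(w_t)+\sum_j\alpha_j^t\nabla f_j(w_t)$$
is a Lagrangian gradient with positive multipliers.

## 4. Proposed Method

### 4.1. Dyadic Zeroth-Order Gradient Estimator

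Let $s$ be the step length and $\mu=s\,d^{-5/2}$. Let $\hat\nabla h(w)$ be the vector of coordinate forward differences with spacing $\mu$. It costs $d+1$ queries.

Call $t$ a *root* if $2^H$ divides $t$. For a root, set $N_t=2^H$ and read every term indexed by $\pi$ as zero. Otherwise let $N_t$ be the largest power of two dividing $t$, and let $\pi=\pi(t)=t-N_t$.

Draw a multiset $\mathcal M_t$ in which the multiplicities of the components $i$ are independent Poisson variables with means $N_t(y_i^t+y_i^\pi)$. Set
$$v_t=v_\pi+\frac1{N_t}\sum_{i\in\mathcal M_t}\frac{\alpha_i^t\hat\nabla h_i(w_t)-\alpha_i^\pi\hat\nabla h_i(w_\pi)}{y_i^t+y_i^\pi}. \tag{4}$$
Each sampled component costs $O(d+H)$ queries.

### 4.2. Tracking and Sampling the Constraints

Computing all weights at every step would be too expensive, so we track them approximately. Let
$$P=\min\{d,\lceil\tau^{-2/3}\rceil\},\qquad R=\tfrac12\tau^{1/2}P^{-1/4},\qquad K=\lfloor R/s\rfloor .$$
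For a list $\Xi$ of independent uniform vectors in $\{\pm1\}^d$, put
$$G_j(w;\Xi)=\frac1{|\Xi|}\sum_{\xi\in\Xi}\frac{f_j(w+\mu\xi)-f_j(w)}{\mu}\,\xi .$$
At each checkpoint $z_r=w_{rK}$ we query every $f_j(z_r)$ and update a vector $g_{j,r}$, using a fresh list $\Xi$ and a batch parameter $q$:

- If $P$ divides $r$, set $g_{j,r}=\hat\nabla f_j(z_r)$ when $P=d$. When $P<d$, set $g_{j,r}=G_j(z_r;\Xi)$ with $|\Xi|=Pq$.
- Otherwise set $g_{j,r}=g_{j,r-1}+G_j(z_r;\Xi)-G_j(z_{r-1};\Xi)$ with $|\Xi|=q$.

With $r=\lfloor t/K\rfloor$, define $\hat f_j^t=f_j(z_r)+\langle g_{j,r},w_t-z_r\rangle$, and let $\hat y^t$ be the weights computed from these values. The vector $g_{j,r}$ only has to be accurate along the path, which is why tracking needs no factor $d$.

To draw $\mathcal M_t$, propose each $i$ a Poisson number of times with mean $2N_t(\hat y_i^t+\hat y_i^\pi)$. Query the exact weights of each proposal and keep it with probability
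$$\min\Big\{1,\frac{y_i^t+y_i^\pi}{2(\hat y_i^t+\hat y_i^\pi)}\Big\}. \tag{5}$$
If the tracked weights are correct within a factor of two, this gives exactly the law required in (4).

> **Algorithm 1. Damped Exponential Penalty Method**
>
> **Input:** $w_0$ and the parameters in (7).
>
> **For** $t=0,\dots,T-1$:
> 1. Update the tracker and compute $\hat y^t$.
> 2. Draw $\mathcal M_t$ using (5), and compute $v_t$ by (4).
> 3. Set $w_{t+1}=w_t-s\,v_t/\|v_t\|$, with $0/0=0$.
>
> **Output:** $w_{\hat t}$, where $\hat t$ is uniform on $\{0,\dots,T-1\}$.

## 5. Convergence Analysis

This section states the results. All proofs are in the appendices.

### 5.1. Stationary Points

Throughout, $\epsilon\in(0,1]$.

**Assumption 5.1.** Every component $h_i$ is $1$-Lipschitz and has a $1$-Lipschitz gradient.

Other constants reduce to this case by rescaling the variable and the function values.

**Assumption 5.2.** We have $f_j(w_0)\le-\epsilon$ for all $j$. For some $\Delta\ge1$, we have $f_0(w_0)-f_0(w)\le\Delta$ at every feasible $w$.

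**Assumption 5.3.** There is $\nu\in(0,1]$ such that, for every feasible $w$ and every $\alpha\in\mathbb R^m_{\ge0}$,
$$\Big\|\sum_j\alpha_j\nabla f_j(w)\Big\|+\sum_j\alpha_j\max\{-f_j(w),0\}\ge\nu\|\alpha\|_1. \tag{6}$$

On a compact feasible set, Assumption 5.3 is equivalent to the Mangasarian–Fromovitz condition at every feasible point. Shi et al. (2022) state no constraint qualification, but a KKT guarantee needs some condition beyond theirs: their assumptions allow the constraint $f_1\equiv1$.

**Definition 5.4.** A feasible point $w$ is an *$\epsilon$-KKT point* if some $\alpha\ge0$ satisfies
$$\Big\|\nabla f_0(w)+\sum_j\alpha_j\nabla f_j(w)\Big\|\le\epsilon,\qquad\sum_j\alpha_j|f_j(w)|\le\epsilon .$$

This is the usual measure (Lin et al., 2019; Curtis et al., 2026), with exact feasibility. It implies Definition 5.3 of Shi et al. (2022) with $\epsilon_1=\epsilon_3=\epsilon$ and $\epsilon_2=0$.

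### 5.2. Convergence Rate

Put $\delta=\epsilon/300$, and let $H$ be the least positive integer with $2^H\ge3600H/(\nu\delta^2)$. With a large absolute constant $C$, choose
$$\begin{gathered}
\eta=\frac{\nu\epsilon}{24},\qquad\tau=\frac{\eta}{2\log(400m\Delta/\eta)},\qquad s=\min\Big\{2^{-H},\frac{\nu\delta\tau}{3600H}\Big\},\\
T=\Big\lceil\frac{\Delta}{s\delta}\Big\rceil,\qquad q=\lceil C\log(20mT)\rceil .
\end{gathered}\tag{7}$$
The notation $\tilde O$ hides powers of $\log(2m\Delta/(\nu\epsilon))$.

We first analyze the *ideal run*, in which $\mathcal M_t$ is drawn directly from the law in Section 4.1. Let $\bar S=200\Delta/\tau$, and let $\theta$ be the smaller of $T$ and the first $t$ with $S_t>\bar S$. Define
$$e_t=v_t-\sum_i\alpha_i^t\hat\nabla h_i(w_t),\qquad
\mathcal D=\sum_{t=1}^{\theta}\ \sum_{k<H,\ 2^k\mid t}D(y^t,y^{t-2^k}),\qquad
W=\sum_{t<\theta}N_t(M_t+M_{\pi(t)}).$$
Here $\mathcal D$ is the quadratic variation of the weights over all scales, and $\mathbb EW$ is the expected number of samples before time $\theta$.

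**Lemma 5.5 (Feasibility and multipliers).** Under Assumptions 5.1–5.3, for every $t\le\theta$ the point $w_t$ is feasible, and
$$\sum_j\alpha_j^t|f_j(w_t)|\le2\eta M_t,\qquad M_t\le\frac6\nu(1+\|\Gamma_t\|).$$

**Lemma 5.6 (Descent in the potential).** Under the same assumptions,
$$\tau S_\theta+c\tau\mathcal D+s\sum_{t<\theta}\|\Gamma_t\|\le\Delta+\tau+2s\sum_{t<\theta}\|e_t\|+\frac{7s^2}{\tau}\sum_{t<\theta}M_t .$$

**Lemma 5.7 (Sample size and estimation error).** Under the same assumptions,
$$W\le4H\sum_{t<\theta}M_t+24\cdot2^H(\mathcal D+2),$$
$$\mathbb E\sum_{t<\theta}\|e_t\|^2\le300(\mathbb E\mathcal D+2)+44H2^{-H}\,\mathbb E\sum_{t<\theta}M_t .$$

**Lemma 5.8 (Tracking error).** Under Assumption 5.1, run the tracker along a fixed path with steps of length at most $s$. With probability at least $0.95$, we have $|\hat f_j^t-f_j(w_t)|\le\tau/2$ for all $j$ and all $t<T$. The tracker makes $O(mq\Delta/(\delta R))$ queries.

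Combining these lemmas gives our main theorem.

**Theorem 5.9.** Under Assumptions 5.1–5.3, with probability at least $3/4$, Algorithm 1 keeps all iterates feasible, outputs an $\epsilon$-KKT point, and makes at most
$$\tilde O\Big(\frac{\Delta}{\nu^{2/3}}\,m\min\{\epsilon^{-5/3},\,d^{1/4}\epsilon^{-3/2}\}+\frac{\Delta}{\nu^{3}}\,d\,\epsilon^{-3}\Big)$$
queries.

Stopping the algorithm at this budget makes the query bound deterministic.

The next result removes the need for a feasible start. It also covers the surrogate of Shi et al. (2022). With $p$ in the probability simplex, that surrogate is
$$\mathcal L(w,p)=f_0(w)+\beta\sum_jp_j\phi_j(w)-\frac\lambda2\|p\|^2,\qquad\phi_j=\max\{f_j,0\}^2,\qquad g(w)=\max_p\mathcal L(w,p).$$

**Corollary 5.10.** Let $w_0$ be arbitrary, and treat $\Delta$ and $\nu$ as constants. Each of the following tasks takes $\tilde O(m\epsilon^{-5/3}+d\epsilon^{-3})$ queries, with success probability at least $3/4$.

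(a) Find an $\epsilon$-KKT point, provided that Assumption 5.1 holds, (6) holds on all of $\mathbb R^d$, $f_0(w_0)-\inf f_0\le\Delta$, and $\max_jf_j(w_0)\le\Delta$.

(b) Find $(w,p)$ with $\|\nabla_w\mathcal L(w,p)\|\le\epsilon$ and $g(w)-\mathcal L(w,p)\le\epsilon+\lambda/2$, provided that the functions $\ell_i$ and $\beta\phi_j$ satisfy Assumption 5.1, $0\le\lambda\le1$, and $g(w_0)-\inf g\le\Delta$. No constraint qualification is needed.

**Remark 5.11.** Theorem 5.9 bounds the KKT residual of (1) directly. It does not bound $\|\nabla g\|$, the intermediate quantity of Shi et al. (2022). Their assumptions of unbiased estimators, bounded variances and bounded adaptive step sizes are replaced here by assumptions on the functions. Our bounds concern queries; we do not claim the same bound for arithmetic operations.

### 5.3. Optimality

**Theorem 5.12.** There are absolute constants $\epsilon_0,\nu_0,c_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $m\ge2$, $n\ge\epsilon^{-2}$ and $d\ge\epsilon^{-7}\log m$. Suppose a randomized algorithm makes at most $Q$ queries and outputs an $\epsilon$-KKT point with probability at least $1/4$ on every instance satisfying Assumptions 5.1–5.3 with $\Delta=1$ and $\nu=\nu_0$. Then
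$$Q\ge c_0\,\frac{m\epsilon^{-5/3}+d\epsilon^{-3}}{\log^3(1/\epsilon)} .$$
This holds even if the output may violate each constraint by $\epsilon$. The algorithm may query anywhere and need not output multipliers.

## 6. Conclusion

For regular heavily constrained problems in high dimension with many losses, the zeroth-order complexity of finding an $\epsilon$-KKT point is $\tilde\Theta(m\epsilon^{-5/3}+d\epsilon^{-3})$. The upper bound holds for all $m$, $n$ and $d$. We have not determined the optimal complexity in low dimension or for $n<\epsilon^{-2}$, and we have not tested the method numerically.

## A. Detailed Proofs of the Upper Bound

Assumption 5.1 and the choice of $\mu$ give
$$\|\hat\nabla h_i(w)-\nabla h_i(w)\|\le\sqrt d\,\mu/2\le s/2,\qquad\|\hat\nabla h_i(w)\|\le2. \tag{8}$$

### A.1. Proof of Lemma 5.5

Assumption 5.2 gives $S_0\le1$. Also $S_{t+1}\le e^{s/\tau}S_t\le2S_t$, so $S_t\le2\bar S$ for $t\le\theta$. With $\Lambda=\eta/\tau$,
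$$\frac{f_j(w_t)+\eta}{\tau}\le\log(2m\bar S)=\frac\Lambda2+\log\Lambda\le\Lambda .$$
Hence $w_t$ is feasible.

By Jensen's inequality,
$$\sum_jy_j^t|f_j(w_t)|=\eta S_t-\tau\sum_jy_j^t\log(my_j^t)\le\eta S_t-\tau S_t\log S_t\le\eta M_t .$$
The first bound follows from (3). Applying (6) to $\alpha^t$ now gives
$$\tfrac\nu2(M_t-1)\le\|\Gamma_t\|+1+2\eta M_t .$$
Since $2\eta\le\nu/4$, we obtain $\nu M_t/4\le\|\Gamma_t\|+3/2$. ∎

### A.2. Proof of Lemma 5.6

If $\|w-w_t\|\le s$, then (3) gives
$$\|\nabla\Psi_t(w)-\Gamma_t\|\le\tfrac76M_ts+\tfrac32S_t(e^{s/\tau}-1)\le5M_ts/\tau .$$
The normalized step satisfies $\langle\Gamma_t,w_{t+1}-w_t\rangle\le-s\|\Gamma_t\|+2s\|v_t-\Gamma_t\|$. By (8), $\|v_t-\Gamma_t\|\le\|e_t\|+M_ts$. Therefore
$$\Psi_t(w_{t+1})\le\Psi_t(w_t)-s\|\Gamma_t\|+2s\|e_t\|+7M_ts^2/\tau .$$

At time $t\ge1$, anchor $k$ changes exactly when $2^k\mid t$, and then it moves from $t-2^k$ to $t$. Thus
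$$\Psi_t(w_t)=\Psi_{t-1}(w_t)-c\tau\sum_{k<H,\ 2^k\mid t}D(y^t,y^{t-2^k}).$$
Sum the two displays up to time $\theta$. We have $\Psi_0(w_0)\le f_0(w_0)+\tau$. Since $w_\theta$ is feasible, $\Psi_\theta(w_\theta)\ge f_0(w_0)-\Delta+\tau S_\theta$. The claim follows. ∎

### A.3. Proof of Lemma 5.7

*Sample size.* For $0\le k\le H$, let $A_k^2=2^k\sum_{t<\theta,\ 2^k\mid t}M_t$. For $k<H$, the times $t$ with $N_t=2^k$ and their parents $\pi(t)$ are distinct multiples of $2^k$. The roots contribute $A_H^2$. Hence $W\le\sum_{k=0}^HA_k^2$.

For any two times,
$$\big(\sqrt{M_t}-\sqrt{M_{t'}}\big)^2\le\sum_i\Big(\sqrt{y_i^t}-\sqrt{y_i^{t'}}\Big)^2\le D(y^t,y^{t'}).$$
Fix $k<H$. Form the vector that lists $\sqrt{M_t}$ twice for each multiple $t<\theta$ of $2^{k+1}$. Its norm is $2^{-k/2}A_{k+1}$. Replace each second copy by $\sqrt{M_{t-2^k}}$, or by $0$ when $t=0$. The new vector has norm at most $2^{-k/2}A_k$. The squared distance between the two vectors is at most $\mathcal D+M_0\le\mathcal D+2$. Therefore
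$$A_{k+1}\le A_k+2^{k/2}\sqrt{\mathcal D+2}.$$
It follows that $A_k^2\le2A_0^2+12\cdot2^k(\mathcal D+2)$. Summing over $k$ proves the bound on $W$.

*Estimation error.* Let $V_i=\alpha_i^t\hat\nabla h_i(w_t)-\alpha_i^\pi\hat\nabla h_i(w_\pi)$. Given the past, the increment $v_t-v_\pi$ has mean $\sum_iV_i$ and variance
$$\sigma_t^2=\frac1{N_t}\sum_i\frac{\|V_i\|^2}{y_i^t+y_i^\pi}.$$
At a root, $\alpha^t=y^t$, so $N_t\sigma_t^2\le4M_t=4\cdot2^{-H}N_tM_t$.

Suppose $t$ is not a root. If $2^k\le N_t$, then $t_k=t$ and $\pi_k=\pi$, so the level-$k$ terms of $\alpha^t$ and $\alpha^\pi$ both vanish. If $2^k>N_t$, then $t_k=\pi_k$. Hence $|\alpha_i^t-\alpha_i^\pi|\le\frac32|y_i^t-y_i^\pi|$. With (8) and $\|w_t-w_\pi\|\le N_ts$, this gives
$$\|V_i\|\le\tfrac73\,y_i^tN_ts+3|y_i^t-y_i^\pi| .$$
Since $N_ts^2\le2^{-H}$,
$$N_t\sigma_t^2\le11\cdot2^{-H}N_tM_t+18D(y^t,y^\pi).$$

The error $e_t$ is the sum of the centered increments at $t,\pi(t),\pi(\pi(t)),\dots$, down to a root. Increment $r$ occurs in this sum exactly when $r\le t<r+N_r$. The event $\{r<\theta\}$ is determined before $\mathcal M_r$ is drawn, so the centered increments multiplied by $\mathbf 1\{r<\theta\}$ are orthogonal martingale differences. Consequently
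$$\mathbb E\sum_{t<\theta}\|e_t\|^2\le\mathbb E\sum_{r<\theta}N_r\sigma_r^2\le18\,\mathbb E\mathcal D+11\cdot2^{-H}\,\mathbb EW .$$
Substituting the bound on $W$ finishes the proof. ∎

### A.4. Proof of Lemma 5.8

The definitions give $s\le R\le1/P$ and $R^2=\tau/(4\sqrt P)$. If $P<d$, they also give $1/P\le2R$.

Fix $j$ and $t$, and let $x=w_t-z_r$, so that $\|x\|\le R$. The Taylor error of $f_j$ at $z_r$ is at most $R^2/2\le\tau/8$. The vector $g_{j,r}$ combines at most $2P$ finite-difference estimates. Replacing all difference quotients by directional derivatives changes it by at most $P\mu d^{3/2}\le s\le\tau/8$.

After this replacement, $\langle g_{j,r}-\nabla f_j(z_r),x\rangle$ is a sum of at most $2Pq$ independent centered terms of the form
$$\big(\langle\xi,u\rangle\langle\xi,x\rangle-\langle u,x\rangle\big)/|\Xi| .$$
Such a term has subexponential norm $O(\|u\|\|x\|/|\Xi|)$. For an update, $\|u\|\le R$ and $|\Xi|=q$. For a random restart, $\|u\|\le1$ and $|\Xi|=Pq$. In both cases the norm is $O(R^2/q)=O(\tau/(q\sqrt P))$.

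Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) states that a sum of $N$ independent centered terms of subexponential norm at most $b$ exceeds $a$ in absolute value with probability at most $2\exp(-\Omega(\min\{a^2/(Nb^2),a/b\}))$. With $a=\tau/4$ this is $2e^{-\Omega(q)}$. A union bound over $j$ and $t$ proves the accuracy claim.

There are $O(Ts/R)=O(\Delta/(\delta R))$ checkpoints. An update costs $O(mq)$ queries. A restart costs $O(mPq)$ and occurs once every $P$ checkpoints. The first restart is also within the stated bound, because $P\le1/R$. ∎

### A.5. Proof of Theorem 5.9

*The ideal run.* In Lemma 5.6, use $2\|e_t\|\le\delta+\|e_t\|^2/\delta$, take expectations, and apply Lemma 5.7. All expectations are finite by the definition of $\theta$. The parameters satisfy
$$\frac{300s}{\delta}\le\frac{c\tau}2,\qquad\frac{44H2^{-H}}{\delta}+\frac{7s}{\tau}\le\frac{\nu\delta}6 .$$
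Therefore
$$\mathbb E\Big[\tau S_\theta+\frac{c\tau}2\mathcal D+s\sum_{t<\theta}\|\Gamma_t\|\Big]\le\Delta+2\tau+s\delta T+\frac{s\nu\delta}6\,\mathbb E\sum_{t<\theta}M_t .$$
By Lemma 5.5, the last term is at most $s\delta T+s\delta\,\mathbb E\sum_{t<\theta}\|\Gamma_t\|$. Since $\delta\le1/2$ and $s\delta T\le2\Delta$,
$$\mathbb E\Big[\tau S_\theta+\frac{c\tau}2\mathcal D+\frac s2\sum_{t<\theta}\|\Gamma_t\|\Big]\le7\Delta. \tag{9}$$

Markov's inequality gives
$$\Pr(S_\theta>\bar S)\le7/200,\qquad\Pr\big(\hat t<\theta,\ \|\Gamma_{\hat t}\|>\epsilon\big)\le14\delta/\epsilon<0.05 .$$
Outside these events, $\theta=T$, all iterates are feasible, and $\|\Gamma_{\hat t}\|\le\epsilon$. Lemma 5.5 then bounds the complementarity residual by $24\eta/\nu=\epsilon$.

Inequality (9) also gives $\mathbb E\mathcal D=O(H\Delta/\tau)$ and $\mathbb E\sum_{t<\theta}M_t=O(T/\nu)$. Since $T=\tilde O(\Delta\nu^{-2}\epsilon^{-3})$ and $2^H=\tilde O(\nu^{-1}\epsilon^{-2})$, Lemma 5.7 yields
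$$\mathbb EW=\tilde O(\Delta\nu^{-3}\epsilon^{-3}).$$

*The actual run.* Generate the ideal run and the tracker's sign vectors independently. Conditioning on the ideal path, Lemma 5.8 shows that all tracked weights are correct within a factor of two with probability at least $0.95$.

As long as they have been correct, add for each $i$ an independent Poisson number of rejected proposals, with mean
$$2N_t(\hat y_i^t+\hat y_i^\pi)-N_t(y_i^t+y_i^\pi).$$
By Poisson splitting, the resulting process has the law of Algorithm 1 up to the first tracking failure.

The expected number of proposals made before both that failure and $\theta$ is at most $4\mathbb EW$. It exceeds $80\mathbb EW$ with probability at most $0.05$. The four failure probabilities sum to less than $1/4$.

Each proposal costs $O(d+H)$ queries. Adding the tracker's cost, with $1/R=O(\min\{\tau^{-2/3},d^{1/4}\tau^{-1/2}\})$, gives the stated bound. Computing $\alpha^{\hat t}$ takes only $O(mH)$ further queries. ∎

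### A.6. Proof of Corollary 5.10

(a) Let $b=6/\nu$ and $\epsilon'=\epsilon/(b+2)$. Consider
$$\min_{w,z}\ f_0(w)+bz\qquad\text{s.t.}\quad f_j(w)-z\le0,\quad-z-\epsilon'\le0,$$
started at $z_0=\Delta+1$. Divide all functions by $2b$. Assumptions 5.1–5.3 then hold at accuracy $\epsilon'/(2b)$, with gap $O(\Delta)$ and regularity constant $1/(2b)$, because all constraints have the same $z$-derivative. Theorem 5.9 gives an $\epsilon'$-KKT point $(w,z)$ of the displayed problem.

Let $\alpha_0$ be the multiplier of the last constraint and $A=\sum_{j\ge1}\alpha_j$. Then $|A+\alpha_0-b|\le\epsilon'$. If $z>0$, complementarity gives $\alpha_0\le1$, so $\nu A\ge\nu(b-2)\ge4$. But (6) gives
$$\nu A\le1+\epsilon'+\sum_j\alpha_j(z-f_j(w))\le3 .$$
Hence $-\epsilon'\le z\le0$. Thus $w$ is feasible, and $\sum_j\alpha_j|f_j(w)|\le(1+A)\epsilon'\le\epsilon$.

(b) Minimize $f_0(w)+z$ subject to $\beta\phi_j(w)-z\le0$, starting from $z_0=1+\max_j\beta\phi_j(w_0)$. After division by two, the assumptions hold with $\nu=1/2$ and gap $O(\Delta)$. Take an $\epsilon/2$-KKT point of the undivided problem, with multipliers $\alpha$.

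Then $|\|\alpha\|_1-1|\le\epsilon/2$. The vector $p=\alpha/\|\alpha\|_1$ therefore satisfies $\|\nabla_w\mathcal L(w,p)\|\le\epsilon$ and $\beta\max_j\phi_j(w)-\beta\sum_jp_j\phi_j(w)\le\epsilon$. The regularizer adds at most $\lambda/2$ to the gap. ∎

## B. Proof of Theorem 5.12

Notation in this appendix is local. Asymptotic symbols refer to $\epsilon\to0$ and are uniform in $m,n,d$. A *weak* $\epsilon$-KKT point is one for which feasibility is relaxed to $f_j\le\epsilon$.

We construct random instances whose Lipschitz constants, smoothness constants and initial gap are $O(1)$, and whose regularity constant is $\Omega(1)$. Dividing all functions and $\epsilon$ by an absolute constant gives the normalization of the theorem.

Instance I gives the term in $m$, and Instance II gives the term in $d$. For Instance I we assume $m\ge\epsilon^{-3}$, since otherwise the term in $d$ dominates.

### B.1. Construction

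Both instances contain a chain of switches that must be turned on. In Instance I, each link is supplied by a constraint hidden among the others. In Instance II, each link requires a direction hidden in the losses. A clock variable selects which block of links is active.

Put
$$p=\lceil\log_2(1/\epsilon)\rceil,\qquad a=\epsilon p,\qquad a'=\epsilon\sqrt p,\qquad\gamma=a^{1/3},\qquad B=\lfloor1/(ap)\rfloor .$$
Let $K=\lfloor a^{-2/3}\rfloor$ in Instance I and $K=1$ in Instance II. There are $N=BK$ stages, divided into $B$ consecutive blocks of $K$ stages.

The variable is $w=(x^0,x^1,\dots,x^B,\zeta,z)$, where $\zeta$ and $z$ are scalars. For $b\ge1$, the block $x^b$ has dimension $d_1=\lfloor d/(3B)\rfloor\ge\epsilon^{-6}\log m$. The block $x^0$ has the remaining dimension $d_0\ge d/2$. A *Gaussian vector* in dimension $k$ means one with law $\mathcal N(0,I/k)$.

Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth radial map $\rho$ that is the identity on the ball of radius $4$, has norm at most $5$, and has first and second derivatives of norm $O(1)$. Define the ramp
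$$R_{l,r}(\xi)=a\int_{-\infty}^\xi\sigma\Big(\frac{x-l}a+1\Big)\sigma\Big(\frac{r-x}a+1\Big)\,dx .$$
Its slope is $a$ on $[l,r]$ and zero outside $(l-a,r+a)$.

**Switches.** Stage $t$ in block $b$ has two switches,
$$X_t=\langle u_t,\rho(x^b)\rangle,\qquad Y_t=\langle v_t,\rho(x^b)\rangle,$$
whose directions are specified below. Order the switches as $X_1,Y_1,X_2,\dots,Y_N$. Call $\Phi_b=Y_{bK}$ the *flag* of block $b$.

For a switch $\xi$, set $L_\xi=a^{1/3}$ if it is a flag and $L_\xi=2a^{2/3}$ otherwise. Put $I(\xi)=\sigma(\xi/L_\xi-1)$, with the convention $I(Y_0)=I(\Phi_0)=1$.

We use arrows $Y_{t-1}\to X_t$ for $1\le t\le N$ and $\Phi_{b+1}\to\Phi_b$ for $1\le b<B$, all of weight $1$. We also use arrows $X_t\to Y_t$ of weight $\omega_t\in[0,1]$.

**Clock.** Let $\sigma_0\equiv1$ and $\sigma_b(\zeta)=\sigma(\zeta/p-3b)$ for $b\ge1$. Define
$$C_b(\zeta)=a\int_0^\zeta(\sigma_b-\sigma_{b+1}),\qquad\chi_b(\zeta)=\big[\sigma(\zeta/p-3b+1)\,\sigma(3b+2-\zeta/p)\big]^p .$$
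For $b\ge1$ we have $0\le C_b=O(ap)$. At most one gate $\chi_b$ is positive at any point, and $\chi_b=1$ whenever $0<\sigma_b<1$. Also $\chi_b''=O(1)$. Distinguishing whether the bracket is above or below $1/2$ gives
$$|\chi_b'|=O(\chi_b+\epsilon),\qquad\chi_b'=0\ \text{ where }\chi_b=0. \tag{10}$$

**Common part.** Set
$$F=-\sum_\xi\big[R_{-5,-2a}(\xi)+R_{2a,2L_\xi}(\xi)\big]-\sum_{\xi\to\xi'}\mathrm{weight}(\xi\to\xi')\,I(\xi)R_{-2a,2a}(\xi')+a\zeta-2\sum_{b=0}^BI(\Phi_b)C_b(\zeta).$$
Let $m'=m-2$, and let $\mathcal K$ be the product of the unit balls of the blocks $x^0,\dots,x^B$. The $m$ constraints are
$$c_j-z\le0\quad(0\le j\le m'),\qquad e(x):=\sqrt{1+\operatorname{dist}(x,\mathcal K)^2}-2\le0,$$
where $c_j=\sum_{b=1}^B\chi_b(\zeta)\langle r_j^b,\rho(x^b)\rangle$ and $r_0^b=0$. The initial point has $z=1$ and all other coordinates zero.

**Instance I.** The *rows* $r_j^b$, $j\ge1$, are independent Gaussian vectors. For each stage $t$ in block $b$, independently draw a uniform $J_t\in\{1,\dots,m'\}$ and a Gaussian vector $r'_t$. Put
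$$u_t=\gamma r_{J_t}^b+\sqrt{1-\gamma^2}\,r'_t,\qquad v_t=-\sqrt{1-\gamma^2}\,r_{J_t}^b+\gamma r'_t .$$
Then
$$r_{J_t}^b=\gamma u_t-\sqrt{1-\gamma^2}\,v_t. \tag{11}$$
All $\omega_t$ are zero, and every loss equals $F+z$.

**Instance II.** All rows are zero. The directions $u_t,v_t$ are independent Gaussian vectors. So are $q_b,g_i^b\in\mathbb R^{d_0}$, for $b\le B$ and $i\le\lceil\epsilon^{-2}\rceil$. Repeat the $g_i^b$ cyclically in $i$ up to $n$. Set $\omega_b=\sigma(8\langle q_b,\rho(x^0)\rangle-1)$ and
$$\ell_i=F+z+\sum_{b=1}^B\chi_b(\zeta)\langle g_i^b-a'q_b,\rho(x^0)\rangle .$$

Regard the switches, the weights and $\zeta$ as the arguments of $F$. Two properties follow from its definition.

**(P1)** For every switch, $\partial_\xi F\le0$, with equality if $\xi>3L_\xi$. Its magnitude is $O(ap/L_\xi)$ for flags and $O(a)$ otherwise.

**(P2)** Suppose $\omega_t=0$ and every switch after $X_t$ has magnitude at most $a$. Then setting those switches to zero does not change $F$. Indeed, their two individual ramps are constant on $[-a,a]$, their indicators vanish, and every arrow into them has zero weight or a tail with zero indicator.

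### B.2. The Instances Are Admissible

In Instance I, the $J_t$ within each block are distinct except with probability $BK^2/m'=o(1)$. Given distinct indices, the vectors $u_t,v_t$ and the unselected rows are independent Gaussians.

Let $\mathcal G$ be the event that the indices are distinct within blocks (in Instance I), and that the independent Gaussian vectors of each block have all inner products within $\epsilon^2$ of those of an orthonormal family. Since $\epsilon^4d_1\gg\log(m/\epsilon)$, concentration and a union bound give $\Pr(\mathcal G)=1-o(1)$. On $\mathcal G$, each average $\bar g^b=n^{-1}\sum_ig_i^b$ has norm $O(\epsilon)$. We check the assumptions on $\mathcal G$.

*Smoothness.* By (P1), $\sum_\xi|\partial_\xi F|^2=O(Na^2+Ba^{4/3}p^2)=o(1)$. Also $\partial_\zeta F=O(a)$ and $\partial_{\omega_t}F=O(a^2)$. At each point, each row of the Hessian of $F$ has $O(1)$ nonzero entries, all of size $O(1)$. The map from $w$ to the arguments of $F$ is $O(1)$-Lipschitz and has an $O(1)$-Lipschitz Jacobian. Thus $F$ is $O(1)$-Lipschitz and $O(1)$-smooth in $w$. The same holds for the gated sums, because the gates do not overlap, and for $e$.

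*Initial point.* Every constraint initially equals $-1$. The ramps $R_{-5,-2a}$ are initially at their maxima. The remaining ramps and arrows can lower $F$ by $O(aB+a^2N)$, and the clock terms can lower it by $O(apB)$. The gated part of $f_0$ is $o(1)$, and feasible points have $z\ge0$. The gap is therefore $O(1)$.

*Regularity.* Take multipliers of total mass one, with mass $\lambda$ on $e$. The $z$-coordinate shows that the left side of (6) is at least $1-\lambda$. Since $\|\nabla e\|+|e|\ge1/2$, it is also at least $\lambda/2-O(1-\lambda)$. Hence it is $\Omega(1)$.

### B.3. KKT Points Lie at the End of the Chain

**Lemma B.1.** On $\mathcal G$, every weak $\epsilon$-KKT point of either instance has $Y_N>a$.

*Proof.* Since $e\le\epsilon$, all blocks satisfy $\|x^b\|\le3$. Thus $\rho$ is locally the identity and all switches lie in $[-4,4]$.

Let $\alpha_j$ be the multiplier of $c_j-z$, and put $\bar c=\sum_j\alpha_jc_j$. Stationarity in $z$ gives $\sum_j\alpha_j=1+O(\epsilon)$. Complementarity gives $\bar c=z\sum_j\alpha_j+O(\epsilon)$. Since $z\ge-\epsilon$ and $c_j\le z+\epsilon$,
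$$\bar c\ge-O(\epsilon),\qquad\max_jc_j=O(|\bar c|+\epsilon). \tag{12}$$

The constraint $e$ contributes $\lambda_bx^b$ to the Lagrangian gradient in block $b$. Here $\lambda_b\ge0$, and $\lambda_b=0$ unless $\|x^b\|>1$. For $b\ge1$, stationarity reads
$$\Big\|\sum_{t\text{ in block }b}(\partial_{X_t}F\,u_t+\partial_{Y_t}F\,v_t)+\chi_b\sum_j\alpha_jr_j^b+\lambda_bx^b\Big\|\le\epsilon. \tag{13}$$
Taking the inner product with $x^b$ and using (P1),
$$\bar c\,\mathbf 1\{\chi_b>0\}+\lambda_b\|x^b\|^2\le3\epsilon+3\sum_{\xi\text{ in block }b}L_\xi|\partial_\xi F|. \tag{14}$$
The right side is $O(ap)$, so $\lambda_b=O(ap)$.

Let $\beta_t=\chi_b\alpha_{J_t}$ in Instance I and $\beta_t=0$ in Instance II. Taking inner products in (13) with $v_t$ and $u_t$ gives
$$|\partial_{Y_t}F|+\sqrt{1-\gamma^2}\,\beta_t=\lambda_bY_t+O(\epsilon),\qquad|\partial_{X_t}F|=\gamma\beta_t+\lambda_bX_t+O(\epsilon).$$
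The first equation implies $\beta_t=O(ap)$. A switch with nonzero derivative is at most $3a^{1/3}$, so every switch satisfies
$$|\partial_\xi F|=O(\epsilon+a^{4/3}p)=o(a).$$

No switch can therefore lie where one of its ramps has slope $a$. Each switch is either *off*, meaning $|\xi|<2a$, or *on*, meaning $\xi>2L_\xi$. Its indicator is $0$ or $1$ accordingly. For the same reason, if the tail of an arrow of weight one is on, then so is its head.

The lengths $L_\xi$ in a block sum to $O(1)$, so the right side of (14) is now $o(a)$. If no gate is positive, then $\bar c=0$. In all cases, (12) and (14) give $|\bar c|=o(a)$ and $\max_jc_j=o(a)$.

By (10), the constraints contribute $O(|\bar c|+\epsilon)$ to the $\zeta$-derivative of the Lagrangian. The gated objective term of Instance II contributes $O(a')$. Hence $\partial_\zeta F=o(a)$.

Suppose some flag is off, and let $\Phi_b$ be the first such flag. The backward arrows imply that all later flags are off. Then $\partial_\zeta F=a(2\sigma_b(\zeta)-1)$, which forces $0<\sigma_b<1$ and $\chi_b=1$. The first switch of block $b$ is on, because $I(\Phi_{b-1})=1$.

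In Instance I, (11) gives
$$\gamma X_t-\sqrt{1-\gamma^2}\,Y_t=c_{J_t}\le o(a)$$
for every stage of block $b$. If $X_t$ is on, then $\gamma X_t>4a$, so $Y_t>3a$ and $Y_t$ is on. By induction along the block, $\Phi_b$ is on. This is a contradiction.

In Instance II, stationarity in $x^0$ gives
$$\|\lambda_0x^0-a'q_b\|=O(\epsilon+a^2\sqrt B)=o(a').$$
Hence $\lambda_0>0$, $\|x^0\|>1$, and $\langle q_b,x^0\rangle>1/2$. Thus $\omega_b=1$, and the arrow $X_b\to Y_b=\Phi_b$ gives the same contradiction. All flags are therefore on. ∎

It remains to show that an algorithm with few queries is unlikely to reach $Y_N>a$. By averaging over its random seed, we may take it to be deterministic. We count its output as one of its $Q$ queries.

### B.4. Instance I Requires $\Omega(mN)$ Queries

Let $Q=\lfloor m'N/2400\rfloor$ and $k=N^2$. A query to constraint $j\ge1$ at a point with $\chi_b>0$ is one linear *measurement* of the row $r_j^b$. Call a row *heavy* once it has been measured $k$ times, and *light* before that.

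Consider the following simulation, which starts in stage $1$. Constraint queries are answered truthfully. In stage $t$, loss queries are answered with all switches after $X_t$ set to zero. Stage $t$ ends as soon as its row $r^b_{J_t}$ is heavy. The algorithm *wins* if all $N$ stages end, and the simulation then stops.

**Step 1: the simulation is faithful.** The run before stage $t$ is independent of $J_t$, and it creates at most $Q/k$ heavy rows. Hence the probability that some row becomes heavy before its own stage begins is at most $NQ/(km')\le1/2400$.

Now condition on indices that are distinct within blocks. Choose one vector $g$ among the $u_t,v_t$, and condition on all the other independent Gaussians listed in B.2. Until the simulation uses $g$ in its loss answers or the row of $g$ becomes heavy, the replies depend on $g$ through at most $k$ linear measurements.

Let $\Pi$ project onto the measured directions. Successive orthogonalization shows that $d_1\|\Pi g\|^2$ is bounded by a $\chi^2_k$ variable. Given the replies, $(I-\Pi)g$ is still centered Gaussian on the orthogonal complement. Thus, with probability at least $1-\epsilon/N$, every query in this period satisfies
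$$|\langle g,\rho(x^b)\rangle|=O\Big(\sqrt{\frac{k+\log(QN/\epsilon)}{d_1}}\Big)\le a .$$

Take a union bound over the $2N$ vectors and apply (P2). Except with probability $1/2400+o(1)$, the simulation agrees with the actual run, and an algorithm that does not win outputs a point with $|Y_N|\le a$.

**Step 2: a fresh stage is likely to be long.** For the analysis, reveal $J_t$, $r'_t$ and the whole row $r_{J_t}^b$ when stage $t$ begins. Let $\mathcal H_t$ be the history just before this revelation. It arises from adaptive linear observations of one row at a time. Given $\mathcal H_t$, the rows are therefore independent Gaussians with their observed components fixed, and $(J_t,r'_t)$ is independent of them. The rows of earlier stages are heavy.

Charge each measurement $1+G^2$, where $G$ is its standardized Gaussian innovation, or zero if its result is already determined. The *load* $Z_b$ is the total charge in block $b$. At the end of the run, $\mathbb E\sum_bZ_b\le2Q$.

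Call a stage of block $b$ *fresh* if it begins with $\gamma^2Z_b\le m'/100$. Call it *long* if its row is light when it begins and is not measured in the next $h=\lfloor m'/10\rfloor$ queries.

Fix a history $\mathcal H_t$ at which stage $t$ is fresh. For a light row $j$, let $\Pi_j$ project onto its measured directions. Given $J_t=j$,
$$u_t\sim\mathcal N\big(\gamma\Pi_jr_j^b,\ (I-\gamma^2\Pi_j)/d_1\big).$$
The relative entropy of this law with respect to $\mathcal N(0,I/d_1)$ is
$$\tfrac12\Big[\gamma^2d_1\|\Pi_jr_j^b\|^2+\operatorname{rank}\Pi_j\,\big(-\gamma^2-\log(1-\gamma^2)\big)\Big]\le\tfrac{\gamma^2}2\big(d_1\|\Pi_jr_j^b\|^2+\operatorname{rank}\Pi_j\big).$$
These quantities sum to at most $\gamma^2Z_b/2$. By the Pinsker and Cauchy–Schwarz inequalities, the corresponding total variation distances $\delta_j$ satisfy
$$\frac1{m'}\sum_{j\text{ light}}\delta_j\le\frac1{20}.$$

For a vector $u$, let $\mathcal S(u)$ be the set of rows of block $b$ measured in the next $h$ queries when stage $t$ is run with $u$ in place of $u_t$ and is never ended. The event $j\in\mathcal S(u)$ does not depend on the unobserved part of row $j$, since it is decided before that row is measured again. Given $J_t=j$, the vector $u_t$ is independent of the other rows. Hence, for an independent Gaussian $\tilde u$,
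$$\Pr\big(j\in\mathcal S(u_t)\mid\mathcal H_t,J_t=j\big)\le\Pr\big(j\in\mathcal S(\tilde u)\mid\mathcal H_t\big)+\delta_j .$$
Average over $j$ and use $|\mathcal S|\le h$. A fresh stage fails to be long with probability at most
$$\frac{Q}{km'}+\frac1{10}+\frac1{20}<\frac12 .$$

**Step 3: counting.** There are at most $Q/h+1$ long stages, so the expected number of fresh stages is at most $2(Q/h+1)$. If the algorithm wins, every block either ends with load above $m'/(100\gamma^2)$ or contains $K$ fresh stages. Therefore
$$B\Pr(\text{win})\le\frac{200\gamma^2Q}{m'}+\frac{2(Q/h+1)}K .$$
Since $\gamma^2\le1/K$ and $h\ge m'/20$, we get $\Pr(\text{win})\le1/10+o(1)$.

By Step 1 and Lemma B.1, the success probability conditional on $\mathcal G$ is below $1/4$. Finally, $Q=\Omega(m\epsilon^{-5/3}p^{-8/3})$.

### B.5. Instance II Requires $\Omega(Bd/a'^2)$ Queries

Let $k=\lfloor d_0/(160000a'^2)\rfloor$ and $Q=\lfloor Bk/2\rfloor$. Say that $q_b$ is *found* once a query satisfies $\langle q_b,\rho(x^0)\rangle>1/8$. Before that, $\omega_b=0$ at every query.

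Simulate the oracle as follows. After receiving a query, let $t$ be the first index such that $q_t$ has not been found, and answer with all switches after $X_t$ set to zero. The algorithm wins if every $q_b$ is found.

The directions of the zeroed switches have not influenced any reply. Since $a^2d_1\gg\log(QN)$, Gaussian tails show that all zeroed switches have magnitude at most $a$ with probability $1-o(1)$. By (P2), the simulation is then faithful, and an algorithm that does not win outputs a point with $|Y_N|\le a$.

Fix $b$, and condition on all randomness other than $q_b$ and the $g_i^b$. Until $q_b$ is found, the replies depend on these vectors only through the measurements $\langle g_i^b-a'q_b,\rho(x^0)\rangle$ made by loss queries with $\chi_b>0$. Consider the run in which $q_b$ is never declared found and $\omega_b$ is held at zero, stopped before its $(k+1)$-st such measurement. It agrees with the simulation until $q_b$ is found or the run is stopped.

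Let $\Pi_i$ project onto the directions measured for the $i$-th distinct noise vector. The posterior of $q_b$ in this run is Gaussian, with some mean $\hat q$ and covariance
$$\Sigma=\frac1{d_0}\Big(I+a'^2\sum_i\Pi_i\Big)^{-1}\succeq\frac1{d_0}\Big(I-a'^2\sum_i\Pi_i\Big).$$
Hence $\mathbb E\|\hat q\|^2=1-\mathbb E\operatorname{tr}\Sigma\le a'^2k/d_0$. The posterior mean is a martingale. By Doob's inequality, its norm ever exceeds $1/80$ with probability at most $1/25$.

At each query, $\langle q_b-\hat q,\rho(x^0)\rangle$ is conditionally centered Gaussian with variance at most $25/d_0$. All these values are at most $1/16$ with probability $1-o(1)$. When both bounds hold, $\langle q_b,\rho(x^0)\rangle\le5/80+1/16=1/8$. So the probability that $q_b$ is found using at most $k$ of its measurements is at most $1/20$.

Each query measures at most one index $b$. If the algorithm wins, at least $B/2$ of the vectors $q_b$ are therefore found with at most $k$ measurements each. Markov's inequality gives $\Pr(\text{win})\le1/10$. By Lemma B.1, the success probability conditional on $\mathcal G$ is again below $1/4$. Here $Q=\Omega(d\epsilon^{-3}p^{-3})$.

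Taking the larger of the bounds in B.4 and B.5 proves Theorem 5.12. ∎
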